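# On the Decay Rate of the Autocorrelation of the Cubic Chirp

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh and Dahleh proposed the complex chirp $u(t)=\exp(i\alpha t^3)$ as an input for identification in the presence of unmodeled dynamics. Their finite-sample bounds rest on the assertion that, for almost every $\alpha$, its largest normalized off-peak autocorrelation over $n$ samples is $O(n^{-1/2}\log n)$. We ask how large this quantity really is. For almost every $\alpha$ the assertion is false. The decay is $n^{-1/4}$ up to logarithmic factors, and these factors come from the Erdős multiplication table problem. We establish: 1) the order in measure, $n^{-1/4}(\log n)^{-\delta/4}(\log\log n)^{-3/8}$ with $\delta=0.086\ldots$; 2) an exact series test for the almost sure upper envelope; 3) the Hausdorff dimensions of the exceptional sets; and 4) the order $n^{-1/4}$ at every length when $\alpha/\pi$ is a quadratic irrational, matching a known upper bound. For one-pole models with an $\ell_1$-bounded residual, the worst-case noise-free error of their complex-valued least-squares estimator has the same order. A concatenation of quadratic sweeps restores the rate $n^{-1/2}$ for that estimator.**

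***Index Terms*—Aperiodic autocorrelation, higher-order chirps, input design, metric Diophantine approximation, multiplication table, undermodeling.**

## I. Introduction

When a low-order model is fitted to a system with a long impulse response, the neglected part of the response enters the estimate through the autocorrelation of the input. If that part is known only to be bounded in $\ell_1$, it may be concentrated at the least favorable lag. The figure of merit of an input is then its largest autocorrelation over all nonzero lags.

Venkatesh and Dahleh [14] observed that periodic inputs and the ordinary sine sweep fail this test, and they introduced the cubic chirp in their place. Their Theorem 2 states that, for almost every $\alpha$, its normalized autocorrelations are uniformly $O(n^{-1/2}\log n)$. The proof of this rate is deferred to other publications, and the error bounds of [14] are derived from it. Saligrama [11] later proved the weaker bound $O(n^{-1/4})$ when $\alpha/\pi$ is a quadratic irrational. We know of no work that asks whether the cubic chirp actually has autocorrelations this large.

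We show that it does. Large autocorrelations occur at lags that divide the denominator of a good rational approximation to $3\alpha/2\pi$. The size of the peak therefore depends on how often an integer has a divisor of prescribed size, which is the multiplication table problem. This connection gives the typical size of the peak, its almost sure envelope, and the dimensions of the sets on which it behaves exceptionally.

As a result, Theorems 2 and 3 of [14] are false as stated. Their qualitative content survives, since the autocorrelations do decay uniformly and the sample complexity is polynomial. However, the estimator of [14] needs about $(\gamma/\epsilon)^4$ samples, rather than $(\gamma/\epsilon)^2$, to reach accuracy $\epsilon$ against a residual of size $\gamma$.

Sections II and III collect notation and known results. Section IV formulates the problem and discusses earlier work. Section V relates the peak to rational approximation, and Section VI presents the main theorems. Section VII treats identification and gives two better inputs. The measure-theoretic proofs are in the Appendix.

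## II. Notation

We write $e(y)=\exp(2\pi iy)$, and $\|y\|$ for the distance from a real number $y$ to the nearest integer. The relation $f\ll g$ means $f=O(g)$, and $f\asymp g$ means $f\ll g\ll f$. Hausdorff dimension is denoted by $\dim$. The symbols $\mathcal P$ and $\mathcal E$ denote Lebesgue measure and integration on $\mathbb R/\mathbb Z$.

Signals vanish at negative times, and $\lambda$ is the unit delay. For an input with $|u(t)|=1$, $t\ge0$, put

$$C_n(\tau)=\sum_{t=0}^{n-1-\tau}u(t+\tau)\overline{u(t)}\quad(\tau\ge0),\qquad M_n=\max_{0<\tau<n}|C_n(\tau)|,$$

and $C_n(-\tau)=\overline{C_n(\tau)}$. The conjugate is omitted in the definitions of [14] but is used in its Appendix. Since $|C_n(n-1)|=1$, we have $M_n\ge1$. Finally, let

$$\delta=1-\frac{1+\log\log2}{\log2}=0.08607\ldots,$$

$$F(y)=(\log y)^\delta(\log\log y)^{3/2},\qquad \Lambda_n=n^{3/4}F(n)^{-1/4}.$$

## III. Preliminaries

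### A. Exponential Sums

*Proposition 1 (Fiedler, Jurkat and Körner [6, Theorem 6]):* If $\gcd(b,r)=1$ and $|\beta-b/r|\le r^{-2}$, then, uniformly in $L\ge1$ and $\zeta\in\mathbb R$,

$$\Big|\sum_{t=0}^{L-1}e(\beta t^2+\zeta t)\Big|\ll \frac{L}{\sqrt r}+\sqrt r .$$

*Proposition 2 (Vinogradov's mean value theorem [5]):* For $k\ge1$ and $\epsilon>0$,

$$\int_{[0,1]^k}\Big|\sum_{t=1}^{L}e(\beta_1t+\dots+\beta_kt^k)\Big|^{k(k+1)}d\beta\ll_{k,\epsilon}L^{k(k+1)/2+\epsilon}.$$

### B. Divisors and Rational Approximation

Let $H(X,y,2y)$ be the number of positive integers up to $X$ that have a divisor in $(y,2y]$.

*Proposition 3 (Ford [7]):* Uniformly for $3\le y\le\sqrt X$, we have $H(X,y,2y)\asymp X/F(y)$.

*Proposition 4 (Borosh and Fraenkel [4], extending Jarník's theorem):* Let $\nu\ge2$, and let $\mathcal Q$ be a set of positive integers with $\sum_{q\in\mathcal Q}1/q=\infty$. The set of $x$ for which $\|qx\|<q^{1-\nu}$ holds for infinitely many $q\in\mathcal Q$ has dimension $2/\nu$.

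## IV. Problem Formulation and Discussion

Until Section VII the input is $u(t)=\exp(i\alpha t^3)$. With $x=3\alpha/2\pi$,

$$|C_n(\tau)|=\Big|\sum_{t=0}^{n-1-\tau}e\big(x\tau\,t(t+\tau)\big)\Big|. \tag{1}$$

Thus $M_n=M_n(x)$ depends only on $x$ modulo one. The assertion of [14, Theorem 2] is that, for almost every $x$,

$$M_n(x)\ll_x\sqrt n\,\log n . \tag{2}$$

Our problem is to determine the order of $M_n(x)$.

The following heuristic guides the proofs. If $x$ is within $n^{-3}$ of a fraction $p/(\tau s)$, then the summand in (1) is nearly periodic with period $s$. Each period contributes a Gauss sum of size $\sqrt s$, so the total is about $n/\sqrt s$. There are roughly $(nS)^2$ such fractions with $\tau\le n$ and $s\le S$. A typical $x$ is therefore close to one of them once $S\approx\sqrt n$, which suggests $M_n\approx n^{3/4}$. The count is too large by a logarithmic factor, because the products $\tau s$ repeat.

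### A. Earlier Bounds for Chirps

A random binary input has $M_n\sim\sqrt{2n\log n}$ in probability [12]. The order $\sqrt n$ is attained by chirps tuned to the record length. Examples are the quadratic sequences of [15] and Alltop's sequences $e(t^3/q)$ of prime length $q$ [1], for which Liu and Liu [10] prove $M_q\le21\sqrt q$. For a cubic chirp with fixed $\alpha$, the closest result is the upper bound of [11]. That bound is the easier half of Theorem 4 below.

### B. Related Arithmetic

For the single sum $\sum_{t\le n}e(xt^2)$, the almost sure envelope is found in [6]. Dimensions of sets on which single Weyl sums are large are studied in [2]. Our problem concerns the maximum of $n$ dependent sums.

Three ideas are borrowed. Blomer, Bourgain, Radziwiłł and Rudnick [3] combined Ford's theorem with a union bound to study gaps in the spectrum of a rectangle, as we do in Lemma 3a). The use of factorizations of Pell denominators appears in [3] and in Heath-Brown's work on the cubic Weyl sum [9]. Counting fractions whose numerator and denominator have a bounded common factor goes back to W. M. Schmidt [13].

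## V. Resonant Lags

We first show that a large peak requires a rational approximation with a factorable denominator.

*Lemma 1:* There is an absolute constant $C_0\ge1$ with the following property. Let $1\le S\le N$, and suppose that $\|\tau sx\|>S/N^2$ for all positive integers $\tau<N$ and $s\le S$. Then $M_n(x)\le C_0N/\sqrt S$ for all $n\le N$.

*Proof:* Fix $0<\tau<N$. By Dirichlet's theorem there are coprime $b,r$ with $1\le r\le N^2/S$ and $|r\tau x-b|\le S/N^2$. The hypothesis forces $r>S$. Since $|\tau x-b/r|\le r^{-2}$, Proposition 1 bounds (1) by $O(N/\sqrt r+\sqrt r)=O(N/\sqrt S)$. ∎

In the converse direction, the Gauss sum at lag $\tau$ may vanish. Passing to $2\tau$ or $4\tau$ avoids this.

*Lemma 2:* Let $\tau,s\ge1$ and $p$ be integers, and put $\xi=x-p/(\tau s)$. There are a lag $\ell\in\{2\tau,4\tau\}$, a divisor $r$ of $s$, and a number $\Omega\ge r^{-1/2}$ such that, for all $n>\ell$,

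$$|C_n(\ell)|=\Omega\,\Big|\sum_{t=0}^{n-1-\ell}e\big(\xi\ell\,t(t+\ell)\big)\Big|+O\big((1+|\xi|n^3)\sqrt r\big). \tag{3}$$

In particular, for an absolute constant $c_0>0$,

$$|\xi|\le n^{-3},\quad \tau\le n/8,\quad s\le c_0n\quad\Longrightarrow\quad M_n(x)\ge\frac{n}{4\sqrt s}. \tag{4}$$

*Proof:* Take $\ell=2\tau$, unless the reduced denominator of $2p/s$ is $2$ modulo $4$, in which case take $\ell=4\tau$. Write $\ell p/(\tau s)=b/r$ in lowest terms. Then $r\mid s$, the lag $\ell$ is even, and $r$ is odd or divisible by $4$.

The summand in (1) at lag $\ell$ is $g(t)f(t)$, where

$$g(t)=e\big(b\,t(t+\ell)/r\big),\qquad f(t)=e\big(\xi\ell\,t(t+\ell)\big).$$

Let $G$ be the sum of $g$ over a period of length $r$. Expanding the square gives

$$|G|^2=r\sum_{k\bmod r,\ r\mid2k}e\big(bk(k+\ell)/r\big).$$

This equals $r$ if $r$ is odd. If $4\mid r$ it equals $2r$, since the term $k=r/2$ is $e(b(r/2+\ell)/2)=1$. Put $\Omega=|G|/r$.

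Applying Proposition 1 to the last incomplete period gives $\sum_{t<Y}g(t)=YG/r+O(\sqrt r)$ for every integer $Y\ge 0$. The total variation of $f$ on $[0,n-\ell]$ is $O(|\xi|n^3)$. Summation by parts now yields (3).

Under the hypotheses of (4), the sum in (3) has at least $n/2$ terms. Their phases $\xi\ell t(t+\ell)$ have one sign and modulus at most $\ell(n-\ell)/n^2\le1/4$. The terms thus lie in a quarter circle, and

$$|C_n(\ell)|\ge \frac{n}{2\sqrt{2r}}-O(\sqrt r)\ge\frac n{4\sqrt r}$$

when $c_0$ is small enough. ∎

It remains to count the approximations. Fix $0<\eta<1/2$. For large $N$ and $N^\eta\le S\le N^{1-\eta}$, define

$$X=NS/16,\qquad \omega=(4N)^{-3},$$

$$A=\{q\le X:\ q\text{ has a divisor in }(S/2,S]\},\qquad \mu=2\omega\sum_{q\in A}q .$$

Given $\Gamma\ge1$, call $(p,q)$ *admissible* if $q\in A$, $1\le p\le q$ and $\gcd(p,q)\le\Gamma$. Let $Z(x)$ be the number of admissible pairs with $\|x-p/q\|\le\omega$.

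Every $q\in A$ equals $\tau s$ with $\tau<N/8$ and $s\le S$. Since $2\omega\le(2N)^{-3}$, (4) gives

$$Z(x')>0,\ \ \|x-x'\|\le\omega\quad\Longrightarrow\quad M_n(x)\ge\frac N{4\sqrt S}\ \text{ for all }N\le n\le2N. \tag{5}$$

*Lemma 3:* Let $0<\epsilon\le1/2$. The following hold for large $N$, with constants depending only on $\eta$ and $\epsilon$.

a) We have $\mu\asymp S^2/(NF(N))$, and $\mathcal P\{\max_{n\le N}M_n>C_0N/\sqrt S\}\ll\mu$.

b) We have $\mathcal EZ\ge\mu(1-O(\Gamma^{\epsilon-1}))$ and $\mathcal EZ^2\le\mu^2+O(\Gamma^\epsilon\mu)$.

c) If $Z',\mu'$ correspond to $N'\ge N$, a parameter $S'$, and the same $\Gamma$, then $\mathcal E(ZZ')\le\mu\mu'+\Gamma\mu(N/N')^3$.

d) If $\Gamma$ is a sufficiently large constant, then $\mathcal P\{Z>0\}\gg\min(1,\mu)$. If $\Gamma=\mu\ge1$, then $\mathcal P\{Z=0\}\ll\mu^{\epsilon-1}$.

*Proof:* See the Appendix.

## VI. The Rate of Decay

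### A. Typical Frequencies

The first theorem identifies $\Lambda_n$ as the size of the peak at a given length.

*Theorem 1:* For every $\epsilon>0$, all large $n$, and $1\le K\le n^{1/10}$,

$$\mathcal P\{M_n>K\Lambda_n\}\asymp K^{-4},\qquad \mathcal P\{M_n<\Lambda_n/K\}\ll_\epsilon K^{-4+\epsilon}.$$

The second describes a fixed frequency as the length grows.

*Theorem 2:* Let $\psi$ be positive and nondecreasing. For almost every $x$,

$$\limsup_{n\to\infty}\frac{M_n(x)}{\Lambda_n\psi(n)}=\begin{cases}0,&\text{if }\sum_n 1/(n\psi(n)^4)<\infty,\\[2pt] \infty,&\text{if }\sum_n 1/(n\psi(n)^4)=\infty.\end{cases}$$

Moreover, for almost every $x$ and every $\epsilon>0$, we have $M_n(x)\ge\Lambda_n(\log n)^{-1/4-\epsilon}$ for all large $n$.

*Proof of Theorems 1 and 2:* See the Appendix.

*Remark 1:* For almost every $x$, it follows that $M_n=n^{3/4}(\log n)^{O(1)}$. Thus (2) fails by a power of $n$ at every large length. Taking $\psi$ to be a power of $\log n$ also gives

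$$\limsup_{n\to\infty}\frac{\log(M_n/n^{3/4})}{\log\log n}=\frac{1-\delta}{4}=0.2284\ldots$$

*Remark 2:* The ratio $n^{1/4}/\log n$ stays between $0.67$ and $1.55$ for $10\le n\le10^5$. A plot over such lengths can hardly distinguish (2) from the true rate.

### B. Exceptional Frequencies

*Theorem 3:* For $1/2\le\kappa\le3/4$,

$$\dim\Big\{x:\ \liminf_{n\to\infty}\frac{\log M_n(x)}{\log n}\le\kappa\Big\}=\frac{4\kappa}3 .$$

For $3/4\le\kappa\le1$,

$$\dim\Big\{x:\ \limsup_{n\to\infty}\frac{\log M_n(x)}{\log n}\ge\kappa\Big\}=2-\frac{4\kappa}3 .$$

The set of $x$ for which (2) holds along some infinite sequence of lengths has dimension $2/3$.

*Proof:* See the Appendix.

### C. Quadratic Irrationals

Theorems 1–3 say nothing about any particular frequency. The next result covers those recommended in [11], including the golden ratio.

*Theorem 4:* If $x$ is a quadratic irrational, then $M_n(x)\asymp_xn^{3/4}$ for all $n\ge2$.

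*Proof:* We may assume that $n$ is large. There is $c>0$ with $\|qx\|\ge c/q$ for all $q\ge1$. Lemma 1 with $N=n$ and $S=\sqrt{cn}$ gives the upper bound.

For the lower bound, write $x=(P\pm\sqrt D)/R$ with integers $P$, $R\ge1$ and a nonsquare $D>0$. Let $\varrho>1$ be a solution of Pell's equation, so that $\varrho^k=v_k+z_k\sqrt D$ with $v_k^2-Dz_k^2=1$. Cubing gives $z_{3k}=z_k(4Dz_k^2+3)$. Put

$$\tau_k=4Dz_k^2+3\asymp\varrho^{2k},\qquad s_k=Rz_k\asymp\varrho^k,\qquad p_k=Pz_{3k}\pm v_{3k}.$$

Then $\xi_k=x-p_k/(\tau_ks_k)$ satisfies

$$|\xi_k|=\frac{\varrho^{-3k}}{Rz_{3k}}\asymp\tau_k^{-3}.$$

Choose $k$ with $8\tau_k\le n<8\tau_{k+1}$, and apply (3). Here $\ell\asymp n$, $r\le s_k\ll\sqrt n$ and $|\xi_k|n^3\asymp1$. Comparing the sum in (3) with an integral, we find that it equals $\ell J(c',B)+O(1)$, where

$$J(c',B)=\int_0^Be\big(c'y(y+1)\big)\,dy,\qquad c'=\xi_k\ell^3,\qquad B=\frac{n-\ell}{\ell}.$$

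Both $|c'|$ and $B$ lie in compact subintervals of $(0,\infty)$ that depend only on $x$.

We claim that $J$ never vanishes for $c'\ne0$ and $B>0$. By conjugation, assume $c'>0$. The substitution $z=c'y(y+1)$ gives $J=\int_0^Ye(z)h(z)\,dz$, where $Y>0$, $h>0$ and $h'<0$. Integrating by parts,

$$2\pi\,\mathrm{Im}\,J=h(Y)(1-\cos2\pi Y)-\int_0^Y(1-\cos2\pi z)\,h'(z)\,dz>0 .$$

By compactness, $|J|\gg_x1$. Hence $|C_n(\ell)|\gg n/\sqrt r\gg n^{3/4}$, the error in (3) being $O(n^{1/4})$. ∎

*Example 1:* Take $x=\sqrt2$ and $\varrho=99+70\sqrt2$. The approximation $3880899/2744210$ has denominator $39203\cdot70$. Consequently $39203\sqrt2$ is within $2\cdot10^{-9}$ of a fraction with denominator $70$, and the resonant lag is a small multiple of $39203$.

## VII. Identification in $\mathcal H^2$

### A. The Least-Squares Estimator

We use the one-pole setting of [14, Section VI-A]. Fix a real $a$ with $|a|<1$, and let

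$$\mathcal I(\gamma)=\{\vartheta(1-a\lambda)^{-1}+\Delta:\ \vartheta\in\mathbb R,\ \|\Delta\|_1\le\gamma\}.$$

For $T=\sum_kT_k\lambda^k$, the parameter of the best $\mathcal H^2$ model is $\theta(T)=(1-a^2)\sum_ka^kT_k$. From $n$ samples of $y=Tu+w$, the estimator of [14, Theorem 3] forms the complex number

$$\theta^n=\frac{\langle y,\phi\rangle}{\|\phi\|_2^2},\qquad\phi=(1-a\lambda)^{-1}u .$$

Inner products and $\ell_2$ norms are taken over $0\le t<n$. Let $E_n$ be the supremum of $|\theta^n-\theta(T)|$ over $\mathcal I(\gamma)$ when $w=0$.

*Theorem 5:* There are constants $c,C>0$, depending only on $a$, such that for every input with $|u(t)|=1$,

$$c\,\gamma\,\frac{M_n-C}{n}\le E_n\le C\gamma\,\frac{M_n}{n}.$$

*Proof:* Both $\theta^n$ and $\theta(T)$ are linear in $T$, and they agree on the model set. Therefore $E_n=\gamma\sup_{k\ge0}|\rho_k|$, where

$$\rho_k=\frac{b_k}{\|\phi\|_2^2}-(1-a^2)a^k,\qquad b_k=\langle\lambda^ku,\phi\rangle .$$

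The identities $\phi=\sum_ja^j\lambda^ju$ and $u=\phi-a\lambda\phi$ show that $\|\phi\|_2^2\asymp n$.

The sums defining $\langle\lambda^ku,\lambda^ju\rangle$ and $C_n(j-k)$ differ in at most $\min(j,k)$ terms. Hence, uniformly in $k$,

$$b_k=\sum_{j\ge0}a^jC_n(j-k)+O(1). \tag{6}$$

It follows that $b_k=na^k+O(M_n)$ and $\|\phi\|_2^2=\sum_ka^kb_k=n/(1-a^2)+O(M_n)$. So $\rho_k=O(M_n/n)$, which is the upper bound.

For $k\ge1$, (6) also gives

$$\|\phi\|_2^2\,(\rho_k-a\rho_{k-1})=b_k-ab_{k-1}=C_n(-k)+O(1).$$

Choosing $k$ to be the lag of the peak gives the lower bound. ∎

*Remark 3:* For the cubic chirp, $E_n\asymp\gamma M_n/n$ as soon as $M_n$ is large. For almost every $\alpha$, and for every quadratic irrational $\alpha/\pi$, accuracy $\epsilon$ thus takes $(\gamma/\epsilon)^{4+o(1)}$ samples. The noise set of [14] contains $w=0$, so the bound of [14, Theorem 3] fails for these $\alpha$, for every pole $a$ and every $\gamma>0$.

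### B. Two Better Inputs

Adding generic lower-order terms to the phase already helps.

*Proposition 5:* Let $d\ge2$ and $\epsilon>0$. For almost every $(\alpha_2,\dots,\alpha_d)$, the input $u(t)=e(\alpha_2t^2+\dots+\alpha_dt^d)$ satisfies

$$M_n\ll n^{1/2+1/(d(d-1))+\epsilon}.$$

*Proof:* Fix $\tau\ge1$. Apart from a constant term, the phase of $u(t+\tau)\overline{u(t)}$ has coefficients $\beta_i=\sum_{j>i}\binom ji\tau^{j-i}\alpha_j$, $1\le i<d$. The map $\alpha\mapsto\beta$ is given by a triangular integer matrix with nonzero diagonal, so it preserves Haar measure on the torus. The same is true of the map on coefficients induced by an integer shift of $t$.

Put $\sigma=d(d-1)$ and $N=2^k$. By Proposition 2, the sum of $u(t+\tau)\overline{u(t)}$ over an interval $I$ has $\sigma$th moment $O(|I|^{\sigma/2+\epsilon})$. Every initial segment of $[0,N)$ is a union of at most $k+1$ dyadic intervals. Apply Hölder's inequality, and sum over the dyadic intervals and over $\tau<N$. This gives

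$$\int\max_{n\le N}M_n^\sigma\,d\alpha\ll N^{1+\sigma/2+2\epsilon}.$$

Markov's inequality and the Borel–Cantelli lemma complete the proof, since $\epsilon$ is arbitrary. ∎

For $d=3$ the exponent is $2/3$, so the pure cubic is worse than almost every other cubic.

The rate sought in [14] can be recovered explicitly, without knowing the record length in advance. Concatenate the sweeps of [15] by setting $u(0)=1$ and

$$u(t)=\exp(i\pi t^2/N),\qquad N\le t<2N,\quad N=1,2,4,\ldots \tag{7}$$

Measure the noise by

$$\|w\|_*=\max_{1\le k\le n}\ \sup_{\deg Q\le2}\ \frac1{\sqrt k}\Big|\sum_{t<k}w(t)e^{iQ(t)}\Big|,$$

where $Q$ runs over real polynomials. Imposing the noise constraint of [14] on every initial segment, with polynomials of degree two, amounts to $\|w\|_*=O(\log n)$.

*Theorem 6:* Apply the input (7), and let $n'$ be the largest power of two not exceeding $n\ge2$. For every $T\in\mathcal I(\gamma)$ and every $w$,

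$$|\theta^{n'}-\theta(T)|\ll_a\frac{\gamma+\|w\|_*}{\sqrt n}.$$

*Proof:* We first show that $M_{n'}\ll\sqrt n$. Fix $\tau>0$ and a block $[N,2N)$ with $N<n'$. As $t$ runs over this block, $t+\tau$ meets at most two blocks.

If $t+\tau$ is in the same block, the terms form a geometric progression. With $h=\min(\tau,N-\tau)$, their sum has modulus

$$\frac{|\sin(\pi h^2/N)|}{\sin(\pi h/N)}\le\frac{\sqrt{\pi N}}2 .$$

If $t+\tau$ is in a later block $[N',2N')$, the phase has constant second derivative of modulus $1/N-1/N'\asymp1/N$. The second derivative test [8, Theorem 2.2] bounds these terms by $O(\sqrt N)$.

Summing over blocks gives $M_{n'}\ll\sqrt n$. By Theorem 5, the residual contributes $O(\gamma/\sqrt n)$.

On the block $[N+j,2N+j)$, the signal $\lambda^ju$ has quadratic phase. Its correlation with $w$ there is at most $2\|w\|_*\sqrt{2N+j}$. Thus $|\langle w,\lambda^ju\rangle|\ll\|w\|_*(\sqrt n+\sqrt j\log n)$. Summing with weights $|a|^j$ and dividing by $\|\phi\|_2^2\asymp n$ bounds the contribution of the noise. ∎

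## VIII. Conclusion

For almost every frequency, the normalized peak autocorrelation of the cubic chirp decays as $n^{-1/4}$ up to logarithmic factors. The cause is a set of lags that divide denominators of good rational approximations. The resulting loss in identification can be avoided by changing the input.

Several questions remain. We have not shown that (2) fails for *every* $x$, although it can hold only on a set of dimension at most $2/3$. We have not found the exact logarithmic factor in the almost sure lower envelope. Our lower bounds concern the complex chirp and the estimator of [14]. They do not cover the real part of either, and they leave open whether another estimator does better with the same input.

## Appendix

### Proof of Lemma 3

*Step 1) The size of $\mu$ and the union bound.* Proposition 3 gives $|A|\asymp X/F(N)$. It also shows that at most half of the elements of $A$ lie below $cX$, for a small constant $c$. Hence

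$$\mu\asymp\omega X|A|\asymp\frac{S^2}{NF(N)}.$$

Next we count the products $\tau s$ with $\tau<N$ and $s\le S$. Those with $s\le2\sqrt S$ number at most $2N\sqrt S$. For $y=S/2^{j+1}\ge\sqrt S$, those with $s\in(y,2y]$ number at most $H(2yN,y,2y)\ll yN/F(N)$. So there are $O(NS/F(N))$ distinct products.

For each product $q$, the set $\{\|qx\|\le S/N^2\}$ has measure $2S/N^2$. Part a) now follows from Lemma 1.

*Step 2) Common factors.* Let $A_d$ be the set of multiples of $d$ in $A$. We claim that

$$|A_d|\ll d^{\epsilon-1}|A|\qquad\text{for all }d\ge1 .$$

If $s\mid dm$ and $f=\gcd(s,d)$, then $s/f$ divides $m$. Therefore

$$|A_d|\le\sum_{f\mid d}H\Big(\frac Xd,\frac S{2f},\frac Sf\Big).$$

For $d\le(\log N)^{1/\epsilon}$, Proposition 3 applies to every term, and the claim follows because $d$ has $O(d^\epsilon)$ divisors. For larger $d$ we have $F(N)\ll d^\epsilon$, and the trivial bound $|A_d|\le X/d$ suffices.

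Let $V_d$ be the number of pairs $(p,q)$ with $q\in A$, $1\le p\le q$ and $\gcd(p,q)=d$. Then $V_d\le|A_d|X/d$, so

$$2\omega V_d\ll\mu\,d^{\epsilon-2}. \tag{8}$$

Since $\mathcal EZ=\mu-2\omega\sum_{d>\Gamma}V_d$, the first assertion of b) follows.

*Step 3) Distinct fractions.* Let $\omega'\le\omega$ be the radius belonging to $Z'$, and put

$$W=\mathbf 1_{[-\omega,\omega]}*\mathbf 1_{[-\omega',\omega']}.$$

This function is even and nonincreasing on $[0,\infty)$, with $\int W=4\omega\omega'$ and $W(0)=2\omega'$. Two pairs $(p,q)$ and $(p',q')$ contribute $\sum_{k\in\mathbb Z}W(p/q-p'/q'+k)$ to $\mathcal E(ZZ')$.

Fix $q,q'$, and let $g=\gcd(q,q')$. As $p$, $p'$ and $k$ range over all their values, the argument of $W$ equals each multiple of $g/(qq')$ exactly $g$ times. By monotonicity, the nonzero multiples contribute at most

$$g\sum_{h\ne0}W\Big(\frac{hg}{qq'}\Big)\le qq'\int W=4\omega\omega'qq' .$$

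Summing over $q$ and $q'$ gives $\mu\mu'$.

*Step 4) Equal fractions.* The remaining terms have $p/q=p'/q'$, and each contributes $2\omega'$. A rational number has at most $\Gamma$ admissible representations, and $Z$ involves at most $\mu/(2\omega)$ pairs. These terms therefore total at most $\Gamma\mu\omega'/\omega$. This proves c).

When $Z'=Z$ we can do better. If a rational number has $m$ admissible representations, their greatest common divisors are distinct, and so sum to at least $m^2/2$. By (8), the equal fractions contribute at most

$$4\omega\sum_{d\le\Gamma}d\,V_d\ll\Gamma^\epsilon\mu .$$

This proves b). Part d) follows from b) and the inequality $\mathcal P\{Z>0\}\ge(\mathcal EZ)^2/\mathcal EZ^2$. ∎

### Proof of Theorems 1 and 2

We use Lemma 3 with $\eta=1/4$. By part a),

$$N/\sqrt S\asymp K\Lambda_N\quad\Longrightarrow\quad\mu\asymp K^{-4}. \tag{9}$$

In each application below, $K$ lies between constant multiples of $N^{-1/10}$ and $N^{1/10}$. Hence $N^{1/4}\le S\le N^{3/4}$ for large $N$.

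*Step 1) Theorem 1.* Take $N=n$. For the upper estimate of $\mathcal P\{M_n>K\Lambda_n\}$, choose $S$ with $C_0n/\sqrt S=K\Lambda_n$ and use Lemma 3a). For the lower estimate, choose $S$ with $n/(4\sqrt S)=2K\Lambda_n$ and use (5) with the first part of Lemma 3d).

For the last assertion, choose $S$ with $n/(4\sqrt S)=\Lambda_n/K$, so that $\mu\asymp K^4$. If $\mu<1$, then $K$ is bounded and there is nothing to prove. Otherwise use (5) with the second part of Lemma 3d).

*Step 2) Convergence.* The series in Theorem 2 converges if and only if $\sum_k\psi(2^k)^{-4}$ does. Suppose that it converges. Replacing $\psi(n)$ by $\min(\psi(n),\log n)$ preserves convergence and strengthens the claim, so assume $\psi(n)\le\log n$.

Fix $L\ge1$. By Lemma 3a) with $N=2^{k+1}$, and by (9),

$$\mathcal P\Big\{\max_{n\le2^{k+1}}M_n>\Lambda_{2^k}\psi(2^k)/L\Big\}\ll L^4\psi(2^k)^{-4}.$$

The function $\Lambda_n\psi(n)$ is eventually nondecreasing. By the Borel–Cantelli lemma, the upper limit is at most $1/L$ almost everywhere. Now let $L\to\infty$.

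*Step 3) Divergence.* Suppose that the series diverges. It still diverges over those $k$ with $\psi(2^k)\le k$, and we use only these $k$.

Fix $L\ge1$ and a large $\Gamma$. For $N=2^k$, choose $S$ with $N/(4\sqrt S)=L\Lambda_N\psi(N)$, and denote the resulting quantities by $Z_k$ and $\mu_k$. By (9), $\sum\mu_k=\infty$.

Let $Y=\sum Z_k$ and $\Sigma=\sum\mu_k$, both sums being over $k_0\le k\le k_1$ with $k_0$ large. Parts b) and c) of Lemma 3, with $\epsilon=1/2$, give

$$\mathcal EY\ge\Sigma\,\big(1-O(\Gamma^{-1/2})\big),\qquad\mathcal EY^2\le\Sigma^2+3\Gamma\Sigma .$$

Let $k_1\to\infty$ in the inequality $\mathcal P\{Y>0\}\ge(\mathcal EY)^2/\mathcal EY^2$. By (5), the event

$$M_{2^k}\ge L\Lambda_{2^k}\psi(2^k)\quad\text{for some }k\ge k_0$$

has measure at least $1-O(\Gamma^{-1/2})$. This event does not depend on $\Gamma$, so it has measure one. Since $k_0$ and $L$ are arbitrary, the upper limit is infinite almost everywhere.

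*Step 4) The lower envelope.* For $N=2^k$, choose $S$ with $N/(4\sqrt S)=\Lambda_Nk^{-1/4-\epsilon/2}$. Then $\mu\asymp k^{1+2\epsilon}$. Apply Lemma 3d) with $\Gamma=\mu$ and with an exponent close enough to $-1$. The measures $\mathcal P\{Z=0\}$ are then summable in $k$. The Borel–Cantelli lemma and (5) give the stated bound for every $n\in[2^k,2^{k+1}]$, once $k$ is large. ∎

### Proof of Theorem 3

Rational $x$ do not affect dimension, so we discard them. Both upper bounds are trivial at $\kappa=3/4$.

*Step 1) Small peaks, upper bound.* Let $1/2\le\kappa<\kappa'<3/4$, $N=2^k$ and $S=N^{2-2\kappa'}/16$. Let $U_N$ be the set of $x\in\mathbb R/\mathbb Z$ with $M_n(x)<N^{\kappa'}$ for some $n\in[N,2N]$. Every $x$ in the first set of the theorem lies in infinitely many $U_N$.

Take $\Gamma=\mu\asymp N^{3-4\kappa'}/F(N)$. By (5), $Z$ vanishes on the $\omega$-neighborhood of $U_N$. By Lemma 3d), this neighborhood has measure $O(N^{4\kappa'-3+2\epsilon})$.

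A maximal $2\omega$-separated subset of $U_N$ therefore has $O(N^{4\kappa'+2\epsilon})$ points, and $U_N$ is covered by that many intervals of length $4\omega\asymp N^{-3}$. Summing over $k$ bounds the dimension by $(4\kappa'+2\epsilon)/3$. Let $\epsilon\to0$ and $\kappa'\to\kappa$.

*Step 2) Small peaks, lower bound.* Let $\nu=3/(2\kappa)\in[2,3]$. Suppose that $|x-p/q|<q^{-\nu}$ for infinitely many primes $q$. By Proposition 4, such $x$ form a set of dimension $4\kappa/3$. For large $q$ we have $q\nmid p$. Put

$$n=\lfloor q^{\nu/3}/2\rfloor,\qquad S=\frac{n^2}{2q}.$$

Then $1\le S\le n<q$ for large $q$. If $\tau<n$ and $s\le S$, the prime $q$ does not divide $\tau sp$. Hence

$$\|\tau sx\|\ge\frac1q-nSq^{-\nu}\ge\frac{15}{16q}>\frac S{n^2}.$$

Lemma 1 gives $M_n\le C_0\sqrt{2q}\ll n^\kappa$.

The case $\kappa=1/2$ of Steps 1 and 2 also proves the last assertion of the theorem.

*Step 3) Large peaks, upper bound.* Let $3/4<\kappa'<\kappa\le1$, and suppose that $M_n(x)>n^{\kappa'}$ for infinitely many $n$. Apply Lemma 1 with $N=n$ and $S=C_0^2n^{2-2\kappa'}$. It yields an integer $q\ll n^{3-2\kappa'}$ with $\|qx\|\ll n^{-2\kappa'}$.

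Since $x$ is irrational, infinitely many distinct $q$ arise. They satisfy $\|qx\|\ll q^{1-\nu}$ with $\nu=3/(3-2\kappa')$. Proposition 4, applied with exponents slightly below $\nu$, bounds the dimension by $2-4\kappa'/3$. Let $\kappa'\to\kappa$.

*Step 4) Large peaks, lower bound.* Let $\mathcal Q$ consist of the products $\tau s$, where $\tau\ge5$ is prime and $\tau^{2-2\kappa}\le s\le2\tau^{2-2\kappa}$. Since $s<\tau$, these products are distinct. Hence

$$\sum_{q\in\mathcal Q}\frac1q\gg\sum_{\tau\text{ prime}}\frac1\tau=\infty .$$

Let $\nu>3/(3-2\kappa)$, and suppose that $|x-p/q|<q^{-\nu}$ for infinitely many $q=\tau s\in\mathcal Q$. Put $n=8\tau$. For large $q$ we have $q^{-\nu}\le n^{-3}$ and $s\le c_0n$, so (4) gives $M_n\gg n^\kappa$. By Proposition 4, the dimension is at least $2/\nu$. Let $\nu$ decrease to $3/(3-2\kappa)$. ∎
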